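# Memory-Optimal $k$-Nearest Neighbour Search via Projections and Residual Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for exact $k$-nearest neighbour search rank the data points using a compact index and then compute true distances to the leading candidates. We ask how few candidates an index of $b$ bits per point can achieve when the ambient dimensionality is $d$ and the intrinsic dimensionality at the query is $d'$. In the asymptotic regimes stated below, we determine the worst-case number up to a factor of $1+o(1)$ in the exponent. If each point is encoded on its own, the number is $\exp\big(\frac{d'^2}{4}(\frac1m-\frac1d)\big)$, where $m$ is the number of coordinates that fit in $b$ bits. This is attained by $m$ random projections, so no nonlinear code improves on them. If the index may depend on the whole dataset, the number falls to $\exp\big(\frac{d'^2}{8d(4^{b/d}-1)}\big)$.

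## 1. Introduction

In high dimensions, much of the cost of nearest neighbour search lies in fetching data points and computing their distances to the query. Many methods therefore keep a small index that selects a few *candidate points*, and search only those. Dynamic Continuous Indexing (DCI), due to Li and Malik (2016), is a simple example: it stores a few one-dimensional random projections of each point. Li and Malik evaluate it by its memory and its number of candidates, and they analyze it in terms of an intrinsic dimensionality that measures how quickly balls around the query fill with data.

This leaves open how the three quantities constrain each other. An analysis of one index cannot tell us whether its candidates are forced by the data or are the result of storing the wrong information. A projection takes a whole word, which could instead hold many hash bits or part of a vector quantizer. DCI also encodes each point without looking at the others, which makes updates easy but may waste space. How many candidates must the best index of a given size retrieve, and are random projections the right thing to store?

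In this paper, we answer both questions with matching upper and lower bounds. Among indices that encode points separately, random projections are optimal, including the constant in the exponent. The proof rests on an inequality for the heat flow that applies to every code. Among all indices they are far from optimal. The best index encodes each point relative to a centre, and we show that cheap centres exist which are suitable for every query at once. When $b$ is small compared to $d$, one bit of this index is worth $4\ln2\approx2.77$ full-precision projections. In that range, holding the number of candidates fixed takes memory quadratic in $d'$ for either kind of index.

## 2. Related Work

Classical methods for data of bounded growth (Karger & Ruhl, 2002; Beygelzimer et al., 2006) have query bounds exponential in $d'$. Li and Malik (2016) state a bound of $O(k\max(\log(n/k),(n/k)^{1-1/d'}))$ candidates. For Prioritized DCI (Li & Malik, 2017), they improve the exponent to $1-m/d'$ using $m$ projections, and suggest that linear growth in space largely offsets linear growth in $d'$. These results assume a global form of sparsity. Under the local form, our lower bounds show that linear growth is not enough.

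Ranking by projected Euclidean distance with a probabilistic stopping test is the SRS method of Sun et al. (2014). Our data-independent index is essentially theirs, and our contribution there is its exact exponent and its optimality. Indyk and Naor (2007) relate the number of projections to the doubling dimension, and Sao (2026) studies rankings under projection for Gaussian data. Sharp constants for dimensionality reduction are known among linear maps (Burr et al., 2018). For general codes, Molinaro et al. (2013) and Indyk and Wagner (2018) show that estimating distances costs a factor logarithmic in the coordinate range, but only up to constants.

Other work compresses the data directly. Indyk and Wagner (2018) name one $(1+\varepsilon)$-approximate neighbour using $O(\varepsilon^{-2}\log n\log(1/\varepsilon))$ bits per point. Alon and Klartag (2017) and Pagh and Sivertsen (2020) determine the space needed for inner products with additive error. Practical systems quantize residuals from cluster centres (Jégou et al., 2011), and we use the unbiased estimator of RaBitQ (Gao & Long, 2024). Its error depends on the distances to the centre, so it does not by itself bound the number of candidates in terms of $d'$. Our centres are related to the recentring of Andoni and Razenshteyn (2015) and are built by Frank–Wolfe steps.

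Trade-offs between storage and identification are known for independent random data (Westover & O'Sullivan, 2008; Tuncel, 2009), and the entropy calculation in Theorem 10 is of that type. We know of no earlier matching bounds relating memory, candidates and intrinsic dimensionality on worst-case data.

## 3. Algorithm

A dataset $D=(p^1,p^2,\dots)$ in $\mathbb R^d$ is *admissible* if it has at most $n$ points, their norms are at most $\Delta$, and their pairwise distances are at least $1$. An *index with $b$ bits per point* maps each admissible $D$ to a string of $b|D|$ bits. From this string and a query $q$, it computes a ranking of the labels $1,\dots,|D|$. Both maps are measurable and may use a random seed, which is independent of $D$ and $q$ and is not charged for. Candidates are examined in ranked order until some stopping condition holds.

The index is *data-independent* if the string is $(\phi_1(p^1),\phi_2(p^2),\dots)$, where the $b$-bit codes $\phi_i$ depend only on the seed. DCI is of this kind. (Li and Malik use this term for a stopping condition; here it refers to what is stored.)

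Both of our indices give each point $p$ a score $\ell_p$ that is unlikely to exceed $\|p-q\|^2$. They are queried by the multi-step procedure of Seidl and Kriegel (1998).

> **Algorithm 1: Retrieval**
> 1. Compute the score $\ell_p$ of every point from the index and $q$.
> 2. Examine the points in increasing order of score, computing their true distances to $q$.
> 3. Stop when at least $k$ points have been examined and the next score exceeds the $k$-th smallest squared distance found. Return the $k$ closest points found.

### 3.1. Properties of Projections and Codes

Let $\Pi_M v$ be $\sqrt{d/M}$ times the vector of projections of $v$ on $M$ uniformly random orthonormal directions. For fixed $v\neq0$, let $Z=\|\Pi_Mv\|^2/\|v\|^2$.

**Lemma 1.** *For $0\le t\le1$, $\Pr(|Z-1|\ge t)\le2e^{-Mt^2/12}$. If $\lambda\to\infty$ and $\lambda=o(M)$, then*
$$\ln \mathbb E(\chi_M^2/M)^{-\lambda}=(1+o(1))\frac{\lambda^2}{M}.$$
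*If in addition $M/d$ is bounded away from $1$, then*
$$\ln\mathbb EZ^{-\lambda}=(1+o(1))\lambda^2\Big(\frac1M-\frac1d\Big).$$

*Proof.* The tail bound is from Dasgupta and Gupta (2003). With $a=M/2$, we have $\mathbb E(\chi_M^2/M)^{-\lambda}=a^\lambda\Gamma(a-\lambda)/\Gamma(a)$. Since $(\ln\Gamma)'(x)=\ln x+O(1/x)$, its logarithm is
$$\int_0^\lambda\big(-\ln(1-x/a)+O(1/a)\big)\,dx=(1+o(1))\frac{\lambda^2}{2a}.$$
The length and direction of a Gaussian vector are independent, so $\chi_M^2/M$ has the law of $Z$ times an independent $\chi_d^2/d$. Dividing the two moments gives the last claim. ∎

Next, we bound how well *any* code can tell a point at one distance from a point slightly farther away. A code may be very sensitive at a few scales, but its total sensitivity over all scales is limited by its length.

**Lemma 2.** *Let $\phi$ be a measurable map from a torus $\mathbb R^d/L\mathbb Z^d$ to $\{0,1\}^b$. Let $P_{q,s}$ be the law of $\phi(q+\sqrt s\,z)$, where $z$ is a standard Gaussian vector. For $q$ uniform on the torus and any $y>0$,*
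$$\int_0^\infty\mathbb E_q\,\mathrm{KL}\big(P_{q,s}\,\|\,P_{q,(1+y)s}\big)\,\frac{ds}{s}\le\frac{y^2}{2}\,b\ln2 .$$

*Proof.* Discard the values that $\phi$ takes only on null sets, and let $f_t(q,u)=P_{q,t}(u)$. We write $\int$ for the average over $q$ of the sum over $u$. For $t>0$, $f_t$ is a smooth positive density with $\partial_tf_t=\frac12\nabla^2f_t$, where $\nabla^2$ is the Laplacian in $q$.

Let $J(t)=\int f_t\|\nabla\ln f_t\|^2$. The conditional entropy $-\int f_t\ln f_t$ lies in $[0,b\ln2]$, and integration by parts shows that its derivative is $J(t)/2$. So $\int_0^\infty J(t)\,dt\le2b\ln2$.

Fix $s$. We compare the heat flow with a copy that runs slightly faster. Let
$$g_t=f_{t+yt^2/s},\qquad F(t)=\int f_t\ln(f_t/g_t).$$
Then $F(s)$ is the expected divergence in the statement. By data processing, $F(t)$ is at most the divergence between two Gaussians with the same mean and variance ratio $1+yt/s$. So $F(t)\to0$ as $t\to0$.

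Put $a=2yt/s$, $S=\nabla\ln f_t$ and $W=\nabla\ln(f_t/g_t)$. Since $\partial_tg_t=\frac{1+a}2\nabla^2g_t$, integration by parts gives
$$
\begin{aligned}
F'(t)&=-\frac12\int f_t\langle S,W\rangle+\frac{1+a}2\int f_t\langle S-W,W\rangle\\
&=\frac12\int f_t\big(a\langle S,W\rangle-(1+a)\|W\|^2\big)\le\frac{a^2}8J(t).
\end{aligned}
$$
Hence $F(s)\le\frac{y^2}{2s^2}\int_0^st^2J(t)\,dt$. Integrating against $ds/s$ and using $\int_t^\infty s^{-3}ds=1/(2t^2)$ gives at most $\frac{y^2}4\int_0^\infty J(t)\,dt$. ∎

The derivative computation resembles entropy estimates for diffusions with different coefficients (Bogachev et al., 2016). The quadratic time change is what produces the sharp constant.

We also need a code for a single vector.

**Lemma 3.** *For $d\ge4$ and $b_0\ge1$, there is a random codebook of $2^{b_0+O(\log d)}$ unit vectors with the following property. For fixed $e\ne0$, let $u$ be the codeword closest in angle to $e$, and let $\hat e=\|e\|^2u/\langle u,e\rangle$. Then $\|\hat e\|=O(\sqrt d)\|e\|$, and for fixed $v$ and $t\ge0$,*
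$$\Pr\big(|\langle\hat e-e,v\rangle|>t\|e\|\|v\|\big)\le2\exp\big(-\tfrac12(d-1)(4^{b_0/d}-1)t^2\big).$$

*Proof.* Let $\sin\alpha=2^{-b_0/d}$. The unit sphere can be covered by caps of any angle $\alpha<\pi/2$ so that each point is covered $O(d\log d)$ times (Böröczky & Wintsche, 2003). Projecting a cap onto its base shows that its normalized measure is at least $\sin^d\alpha/(2d)$. So the covering has $2^{b_0+O(\log d)}$ caps. The codebook consists of their centres after a uniformly random orthogonal transformation.

We have $\|\hat e\|\le\|e\|/\cos\alpha=O(\sqrt d)\|e\|$. The vector $\hat e-e$ is orthogonal to $e$ and has length at most $\|e\|\tan\alpha=\|e\|(4^{b_0/d}-1)^{-1/2}$. Given its length, its direction is uniform in $e^\perp$ by symmetry. Finally, a coordinate of a uniform unit vector in $\mathbb R^{d-1}$ exceeds $t$ with probability at most $e^{-(d-1)t^2/2}$. ∎

For $e=0$ we set $\hat e=0$.

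### 3.2. Data Density

Let $p^{(i)}$ be the $i$-th closest point to $q$, let $r_i$ be its distance, and let $B_q(r)$ be the set of data points within distance $r$ of $q$. We use the local relative sparsity of Li and Malik.

**Definition 4.** *Let $\gamma=2^{1/d'}$. The intrinsic dimensionality at $q$ is at most $d'$ if $r_k<r_{k+1}$ and $|B_q(\gamma r)|\le2|B_q(r)|$ whenever $|B_q(r)|\ge k$.*

The doubling condition cannot be imposed at all $q\in\mathbb R^d$ once $|D|>2k$. From a distant generic point, all distances are distinct and within a factor $\gamma$ of each other.

Iterating the condition from radii just below $r_{k+1}$ shows that at most $2^jk$ points are closer than $\gamma^jr_{k+1}$. Also, at most one point of an admissible dataset is closer than $1/2$. Hence
$$(r_{k+1}/r_i)^{d'}\le2k/i\quad\text{for } i>k,\qquad r_{k+1}\ge1/2.\tag{1}$$

**Lemma 5.** *Suppose that $\Pr(\ell_p>\|p-q\|^2)\le\epsilon/k$ for every $p$. Then Algorithm 1 is correct with probability at least $1-\epsilon$.*

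*Suppose also that the intrinsic dimensionality at $q$ is at most $d'$, that $0<\delta\le1$, and that all but $T_0$ indices $i>k$ satisfy*
$$\Pr\big(\ell_{p^{(i)}}\le r_{k+1}^2\big)\le K_0(r_{k+1}/r_i)^{(1+\delta)d'}+1/n.$$
*Then with probability at least $1-2\epsilon$, the algorithm is correct and examines at most $k+T_0+(4kK_0/\delta+1)/\epsilon$ candidates.*

This lemma and the remaining results are proved in the supplementary material.

Each version below has an exponent $\Lambda$, and its theorems concern any sequence of parameters along which
$$\Lambda\to\infty,\qquad\epsilon\to0,\qquad\ln(k/\epsilon)=o(\Lambda).$$
For the lower bounds, we take $k=1$. We say that an index *achieves $C$ candidates* if it ranks the nearest neighbour among the first $C$ points with probability at least $1-2\epsilon$. This must hold for every admissible dataset and every query with intrinsic dimensionality at most $d'$.

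### 3.3. Data-Independent Version

Let $m=b/\log_2\Delta$ and
$$\Lambda=\Lambda_{\rm ind}=\frac{d'^2}4\Big(\frac1m-\frac1d\Big).$$
We assume that $\log d=o(\log\Delta)$, that $d'=o(m)$, and that $m/d$ is at most a constant less than $1$.

Let $M=\lfloor b/\log_2(d^3\Delta)\rfloor=(1-o(1))m$. For each $p$, the index stores the vector $\tilde p$ obtained by rounding the coordinates of $\Pi_Mp$ to multiples of $d^{-2}$. This takes at most $b$ bits. The score is
$$\ell_p=\frac{\big(\|\Pi_Mq-\tilde p\|-1/d\big)_+^2}{1+\theta},\qquad\theta=\sqrt{12\ln(2k/\epsilon)/M}.$$

**Theorem 6.** *With this index, Algorithm 1 returns the $k$-nearest neighbours of any fixed query with probability at least $1-\epsilon$. If the intrinsic dimensionality at the query is at most $d'$, then with probability at least $1-2\epsilon$ it does so after at most $k\,e^{(1+o(1))\Lambda_{\rm ind}}$ candidates.*

Lemma 2 implies that no other way of encoding points separately does better.

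**Theorem 7.** *Suppose that $n\ge\exp(2\Lambda_{\rm ind}+d'^2/(2d))$. If a data-independent index with $b$ bits per point achieves $C$ candidates, then $C\ge e^{(1-o(1))\Lambda_{\rm ind}}$.*

### 3.4. Data-Dependent Version

Let $w=\log_2(nd\Delta)$ be the word length, and let
$$\Lambda=\Lambda_{\rm dep}=\frac{d'^2}{8d\,(4^{b/d}-1)}.$$
We assume that $b=O(d)$, that $d'$ and $w$ are $o(b)$, and that $w\le e^\Lambda$.

Suppose that we encode the residual $p-c_p$ from some centre $c_p$ using Lemma 3. The resulting error in $\|p-q\|^2$ scales with
$$2\|p-c_p\|\,\|q-c_p\|\le V_p(q):=\|p-c_p\|^2+\|q-c_p\|^2.$$
We have $V_p(q)\le\|p-q\|^2$ exactly when $c_p$ lies in the ball with diameter $pq$. The centres must be chosen before $q$ is known, and they must cost almost nothing to store. Even so, this inequality can nearly be met for every query, apart from a few points per query.

> **Algorithm 2: Construction of centres** (parameters $0<\delta<1$ and an integer $2\le T\le|D|$)
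> 1. Let $\rho_p$ be the least radius with $|B_p(\rho_p)|\ge T$. In increasing order of $\rho_p$, make $p$ an *anchor* if $B_p(\rho_p)$ is disjoint from the corresponding sets of all earlier anchors.
> 2. Let $c_p$ be the anchor closest to $p$.
> 3. Call $z\in\mathbb R^d$ *bad for $p$* if $\|z-p\|\ge\rho_p/2$ and $V_p(z)>(1+\delta)\|z-p\|^2$.
> 4. While some $z$ is bad for at least $T$ points, make $z$ an anchor and set $c_p\gets c_p+\frac\delta{50}(z-c_p)$ for each of those points.

**Lemma 8.** *Let $K=1+1600/\delta^2$. Algorithm 2 creates at most $K|D|/T$ anchors, all of norm $O(\Delta/\delta)$. Each centre is a convex combination of anchors that is determined by a list of at most $K$ of them. For every $q\in\mathbb R^d$, all but at most $2T$ points satisfy $V_p(q)\le(1+\delta)\|p-q\|^2$.*

Let $\delta\to0$ slowly, and set
$$T=\lceil w/\delta^5\rceil,\qquad M=\min(d,\lceil b/\delta\rceil),\qquad b_0=(1-\delta)b.$$
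For each anchor, the index stores its image under $\Pi_M$. For each point $p$, with $e_p=p-c_p$, it stores:

- the list of anchors that determines $c_p$;
- the label of the codeword $u_p$ that Lemma 3 assigns to $e_p$;
- the numbers $\|e_p\|^2$, $\|\hat e_p\|$ and $\langle u_p,c_p\rangle$.

Real numbers are rounded to $O(w)$ bits. The score, computed from the rounded values, is
$$\ell_p=(1-\theta)\big(\|e_p\|^2+\|\Pi_Mq-\Pi_Mc_p\|^2\big)-2\langle\hat e_p,q-c_p\rangle-\theta,$$
where the margin $\theta$ is given in the proof.

**Theorem 9.** *This index uses at most $b$ bits per point, and Algorithm 1 returns the $k$-nearest neighbours of any fixed query with probability at least $1-\epsilon$. If the intrinsic dimensionality at the query is at most $d'$, then with probability at least $1-2\epsilon$ it does so after at most $k\,e^{(1+o(1))\Lambda_{\rm dep}}$ candidates.*

**Theorem 10.** *Suppose that $n$ and $\Delta/d$ are at least $\exp(2\Lambda_{\rm dep}+d'^2/(4d))$. If any index with $b$ bits per point achieves $C$ candidates, then $C\ge e^{(1-o(1))\Lambda_{\rm dep}}$.*

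## 4. Comparison

The table gives the optimal number of candidates $C$ for several budgets.

| Index | Memory per point | $\ln C$, up to a factor $1+o(1)$ |
|---|---|---|
| Data-independent | $m=o(d)$ coordinates | $d'^2/(4m)$ |
| Arbitrary | $b=o(d)$ bits | $d'^2/(16\,b\ln2)$ |
| Arbitrary | 1 bit per dimension | $d'^2/(24d)$ |
| Arbitrary | 2 bits per dimension | $d'^2/(120d)$ |

The first two rows show that encoding points separately multiplies the exponent by $4\ln\Delta$ at equal memory. All four theorems apply together, for example, when $d=b^2$, $d'=b^{0.6}$, $\ln n=b^{0.5}$ and $\ln\Delta=b^{0.25}$.

These results count bits and candidates, and do not optimize arithmetic. Algorithm 1 scores every point, and the data-dependent construction as written is not polynomial-time. The lower bounds allow any stopping condition, but they do not cover searches that use fetched vectors to reorder the remaining points.

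## 5. Conclusion

We determined how the number of candidates in exact nearest neighbour search depends on memory, ambient dimensionality and intrinsic dimensionality. If points must be encoded separately, random projections ranked by Euclidean distance attain the optimal exponent. If the index may depend on the dataset, residuals from suitable centres attain a much smaller exponent, which is again optimal. It remains open whether fully adaptive search can do better.

---

# Supplementary Material

We begin with two lemmas shared by the lower bounds. Throughout, $\beta=d'/2$, and $\mathrm I(\cdot\,;\cdot)$ is mutual information in nats. The first lemma is the list form of Fano's inequality.

**Lemma 11.** *Let $i^*$ be uniform on $[N]$. If a list of at most $C$ labels computed from $Y$ contains $i^*$ with probability $\pi>0$, then $\ln C\ge\ln N-(\mathrm I(i^*;Y)+\ln2)/\pi$.*

*Proof.* The event has probability $\pi$ under the joint law and at most $C/N$ under the product of the marginals. Data processing gives $\mathrm I(i^*;Y)\ge\pi\ln(N/C)-\ln2$. ∎

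Our hard datasets hide a planted point among $N-1$ decoys. The second lemma adds points that enforce Definition 4 at every radius. Fix $0<\delta<1/10$ and a radius $R$, and let
$$R_j=R\gamma^{(1+\delta)j},\qquad F_j=\lceil(2-\delta)^j\rceil.$$
Let $j_0$ be the least integer with $\delta(2-\delta)^{j_0}\ge2N$. A *padding* has $F_j-F_{j-1}$ points at distances in $(\gamma R_{j-1},R_j]$ from $q$, for each $1\le j\le j_0$. It has at most $4N/\delta$ points.

**Lemma 12.** *Let $N\to\infty$. Suppose that each decoy $p$ satisfies $\mathbb E(R/\|p-q\|)^{d'}\le N^{-1-3\delta}$. Suppose that with probability $1-o(1)$ the rest of the dataset consists of:*

- *the planted point, within distance $R$ of $q$;*
- *a padding;*
- *possibly some extra points beyond distance $R_{j_0+1}$, at most $2N$ of which have distances in any interval $(r,\gamma r]$.*

*Then with probability $1-o(1)$, the planted point is the unique nearest neighbour and the intrinsic dimensionality at $q$, for $k=1$, is at most $d'$.*

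*Proof.* By Markov's inequality, the expected number of decoys within distance $R_{j+2}$ is at most $N^{-3\delta}2^{(1+\delta)(j+2)}$. We have $2^{1+\delta}/(2-\delta)\le e^{1.25\delta}$, and $j_0\le2\ln N$ for large $N$. So the probability that this number exceeds $\delta(2-\delta)^j$ for some $0\le j<j_0$ is $O(\delta^{-1}N^{-\delta/2}\ln N)=o(1)$. Assume that this does not happen.

Taking $j=0$ shows that $B_q(\gamma R)$ contains only the planted point. This proves uniqueness and handles radii $r<R$.

If $R_j\le r<R_{j+1}$ with $j<j_0$, then $|B_q(r)|\ge F_j$, while
$$|B_q(\gamma r)|\le F_{j+1}+\lfloor\delta(2-\delta)^j\rfloor\le\lceil2(2-\delta)^j\rceil\le2F_j.$$

If $r\ge R_{j_0}$, then enlarging the ball to radius $\gamma r$ adds at most $3N\le F_{j_0}\le|B_q(r)|$ points. ∎

### Proof of Lemma 5

With probability at least $1-\epsilon$, each of the $k$-nearest neighbours has score at most $r_k^2$. The $k$-th smallest squared distance found is never below $r_k^2$, so the algorithm examines every point with score at most $r_k^2$. At that moment it holds the $k$-nearest neighbours and stops.

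By (1), the expected number of such points with non-exceptional index $i>k$ is at most
$$1+K_0\sum_{i>k}(2k/i)^{1+\delta}\le1+4kK_0/\delta.$$
Markov's inequality completes the proof. ∎

### Proof of Theorem 6

Rounding moves $\Pi_Mp$ by at most $1/d$. So $\ell_p>\|p-q\|^2$ requires $Z>1+\theta$, which has probability at most $\epsilon/k$ by Lemma 1.

Let $i>k$. Since $r_{k+1}\ge1/2$, the event $\ell_{p^{(i)}}\le r_{k+1}^2$ implies
$$Z\le(1+\theta)(1+4/d)^2(r_{k+1}/r_i)^2.$$
Let $\delta\to0$ with $\ln(1/\delta)=o(\Lambda)$, and let $\lambda=(1+\delta)\beta$. By Markov's inequality, the event has probability at most
$$e^{\lambda(\theta+8/d)}\,\mathbb EZ^{-\lambda}\,(r_{k+1}/r_i)^{(1+\delta)d'}.$$
Since $\Lambda=\Theta(\beta^2/m)$, we have $\lambda\theta=O(\sqrt{\Lambda\ln(k/\epsilon)})=o(\Lambda)$. Also $\lambda/d=o(1)$, and Lemma 1 gives $\mathbb EZ^{-\lambda}=e^{(1+o(1))\Lambda}$. Now apply Lemma 5 with $T_0=0$. ∎

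### Proof of Theorem 7

Fix $0<\delta<1/10$, and let
$$y=2\beta/m,\qquad A=\beta y,\qquad N=\big\lfloor\exp\big((1-5\delta)A-\beta^2/d\big)\big\rfloor.$$
Then $y\to0$, $\Lambda=A/2-\beta^2/d$, $A=O(\Lambda)$, $A=o(d)$ and $N\to\infty$.

**The dataset.** Let $q$ be uniform in the cube $[0,L)^d$, where $L=\Delta/(2\sqrt d)$. Let $\ln s$ be uniform on $[0,2\ln(\Delta/d^3)]$, and let $i^*$ be uniform on $[N]$. With independent standard Gaussian vectors $z_i$, set
$$p^{i^*}=q+\sqrt s\,z_{i^*},\qquad p^i=q+\sqrt{(1+y)s}\,z_i\quad(i\ne i^*).$$
Let $R^2=(1+\delta y)sd$. Add a padding whose points lie at distances $R_j$ in independent uniform directions.

Since $y^2d\ge2A\to\infty$, the planted point is within distance $R$ with probability $1-o(1)$. By Lemma 1, each decoy satisfies
$$\ln\mathbb E(R/\|p-q\|)^{d'}=-(1-\delta)A+\beta^2/d+o(A)\le-(1+3\delta)\ln N.$$
So Lemma 12 applies.

There are $O(N)\le e^A\le n$ points. This number is $e^{o(d)}$, and $R_{j_0}=(1+o(1))R$. So with probability $1-o(1)$, all distances to $q$ are $(1+o(1))\sqrt{sd}$ and all pairwise distances are $(1+o(1))\sqrt{2sd}\ge1$. The query is within $2\sqrt{sd}$ of the boundary of the cube with probability at most $8/d$. Hence with probability $1-o(1)$ the dataset lies in the cube and is admissible.

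**The information in the index.** Replace each $\phi_i$ by the periodic extension of its restriction to the cube. The first $C$ labels still contain $i^*$ with probability $1-o(1)$.

Condition on the seed, $q$ and $s$, which are independent of $i^*$. The padding is then independent of everything else. Given $i^*=i$, the codes of $p^1,\dots,p^N$ have a product law. It differs only in coordinate $i$ from the law in which all $N$ points are decoys.

Mutual information is at most the average divergence from any fixed reference law. So, writing $P^i$ for the laws of Lemma 2 with $\phi=\phi_i$, the information about $i^*$ is at most
$$\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{KL}\big(P^i_{q,s}\,\|\,P^i_{q,(1+y)s}\big)\le\frac{y^2\,b\ln2}{4\ln(\Delta/d^3)}=(1+o(1))\frac A2.$$
Lemma 11 gives $\ln C\ge\Lambda-(5\delta+o(1))A$. Since $A=O(\Lambda)$ and $\delta$ was arbitrary, the theorem follows. ∎

### Proof of Lemma 8

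The sets selected in step 1 are disjoint and each contains at least $T$ points, so there are at most $|D|/T$ of them. Every $B_p(\rho_p)$ meets a selected set of no larger radius. So initially $\|p-c_p\|\le2\rho_p$.

Consider a move of $c_p$ towards $z$. Write $e=p-c_p$, $v=z-c_p$ and $r=\|z-p\|$. By induction $\|e\|\le2\rho_p\le4r$, so $\|v\|\le5r$. Since $V_p(z)=r^2+2\langle e,v\rangle$ and $z$ is bad for $p$, we have $2\langle e,v\rangle>\delta r^2$. The move therefore decreases $\|e\|^2$ by
$$\frac{\delta}{50}\cdot2\langle e,v\rangle-\frac{\delta^2}{2500}\|v\|^2\ge\frac{\delta^2r^2}{100}\ge\frac{\delta^2\rho_p^2}{400}.$$
So each centre moves at most $1600/\delta^2$ times. Each new anchor moves at least $T$ centres, which gives the bound on the number of anchors. Moreover, $\delta r^2<10\|e\|r$ and $\|e\|\le4\Delta$, so $\|z\|=O(\Delta/\delta)$.

At termination, any $q$ is bad for fewer than $T$ points. Every other exception satisfies $\|q-p\|<\rho_p/2$. Among the points with this property, let $p$ be the farthest from $q$. All of them are at distance less than $\rho_p$ from $p$, so there are fewer than $T$ of them. ∎

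### Proof of Theorem 9

Let $\delta\to0$ slowly enough that $w=o(\delta^3b)$, $d'=o(\delta b)$ and $\ln(1/\delta)=o(\Lambda)$. Then $T\le e^{(1+o(1))\Lambda}$. If $|D|<T$, we store nothing and examine every point.

**Space.** Per point, the anchors cost $O(KMw/T)=O(\delta^2b)$ bits. The lists and numbers cost $O(Kw)=o(\delta b)$ bits, and the codeword costs $(1-\delta)b+O(\log d)$ bits. The total is at most $b$.

**Error of the score.** Let $\sigma^2=1/(d(4^{b/d}-1))=\Theta(1/b)$, so that $\Lambda=\beta^2\sigma^2/2$. Define
$$\sigma_1=\big((d-1)(4^{b_0/d}-1)\big)^{-1/2}+\sqrt{6\delta/b}=(1+o(1))\sigma,\qquad\theta=2\sigma_1\sqrt{2\ln(4k/\epsilon)}.$$
Then $\beta\theta=o(\Lambda)$ and $\theta=o(d'/b)=o(\delta)$.

Fix $p$, and write $r=\|p-q\|$ and $V=V_p(q)$. Since $r^2=V-2\langle e_p,q-c_p\rangle$,
$$\ell_p=r^2-\theta(V+1)+E+E',$$
where
$$E=(1-\theta)(Z-1)\|q-c_p\|^2-2\langle\hat e_p-e_p,q-c_p\rangle$$
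and $E'$ is the rounding error. The stored numbers and $1/\theta$ are bounded by a polynomial in $d\Delta$, and $\|q-c_p\|\le V+1$. So $O(w)$ bits per number ensure that $|E'|\le\theta(V+1)/2$ for every $q$.

The centres do not depend on the seed. We apply Lemmas 1 and 3 to the two terms of $E$, splitting a deviation in proportion to the two terms of $\sigma_1$. (If $M=d$, then $Z=1$.) This gives
$$\Pr(|E|>tV)\le4e^{-t^2/(2\sigma_1^2)}\qquad(0\le t\le1).\tag{2}$$
Taking $t=\theta/2$ shows that $\Pr(\ell_p>r^2)\le\epsilon/k$.

**Candidates.** Let $p=p^{(i)}$ with $i>k$, and suppose that $p$ is not an exception in Lemma 8. Then $V\le(1+\delta)r^2$ and $V+1\le6r^2$. Put $x=1-r_{k+1}^2/r^2$ and $\sigma_2=(1+\delta)\sigma_1$. The event $\ell_p\le r_{k+1}^2$ implies $E\le-(x-9\theta)r^2$. By (2), it has probability at most
$$4\exp\big(-(x-9\theta)_+^2/(2\sigma_2^2)\big).$$

If $x\ge\delta$, this is $e^{-\Omega(\delta^2b)}\le1/n$.

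If $x<\delta$, let $\lambda=(1+\delta)\beta/(1-\delta)$, so that $e^{-\lambda x}\le(1-x)^{(1+\delta)\beta}$. For all real $t$, we have $-t_+^2/(2\sigma_2^2)\le\lambda^2\sigma_2^2/2-\lambda t$. The probability is therefore at most
$$4e^{\lambda^2\sigma_2^2/2+9\lambda\theta}e^{-\lambda x}\le e^{(1+o(1))\Lambda}(r_{k+1}/r_i)^{(1+\delta)d'}.$$
Now apply Lemma 5 with $T_0=2T$. ∎

### Proof of Theorem 10

Fix $0<\delta<1/10$, and let
$$\kappa=1-4^{-b/d},\qquad\rho=\frac\beta{\kappa d},\qquad A=\beta\rho,\qquad N=\Big\lfloor\exp\Big((1-5\delta)A-\frac{\beta^2}{2d}\Big)\Big\rfloor.$$
Then $\rho\to0$, $\Lambda=A/2-\beta^2/(2d)$, $A=O(\Lambda)$, $A=o(d)$ and $N\to\infty$.

**The dataset.** An arbitrary index can spend the bits of the padding on the other points. We therefore let many groups of decoys share one padding.

Let $G=\lceil4/\delta^2\rceil$, and let $a_1,\dots,a_G$ be equally spaced on the circle of radius $1/2$ about the origin of $\mathbb R^2$. Let $d_0=d-3$. With independent standard Gaussian vectors $X_{g,i}\in\mathbb R^{d_0}$, take the points
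$$\big(X_{g,i}/\|X_{g,i}\|,\ a_g,\ 0\big),\qquad g\in[G],\ i\in[N].$$
Choose $(g^*,i^*)$ uniformly. With a fresh standard Gaussian vector $z$, set
$$Q=\rho X_{g^*,i^*}+\sqrt{1-\rho^2}\,z,\qquad q=\big(Q/\|Q\|,\ a_{g^*},\ 0\big).$$
Let $R^2=2-2(1-\delta)\rho$. A point $(0,0,t)$ is at distance $\sqrt{5/4+t^2}$ from every possible query. So one fixed set of such points is a padding for all queries. We space its distances evenly within each interval, which leaves gaps of $\Omega(1/(d'N))$.

Since $\rho^2d\ge A\to\infty$, the planted point $(g^*,i^*)$ is within distance $R$ with probability $1-o(1)$.

The decoys are the other points of group $g^*$. For each of them, $\|p-q\|^2/2$ is twice a $\mathrm{Beta}(\frac{d_0-1}2,\frac{d_0-1}2)$ variable. This is the law of $Z$ for a projection from $2(d_0-1)$ to $d_0-1$ dimensions. By Lemma 1,
$$\ln\mathbb E(R/\|p-q\|)^{d'}\le-(1-\delta)A+\frac{\beta^2}{2d}+o(A)\le-(1+3\delta)\ln N.$$

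Since $GN=e^{o(d)}$, all inner products between independent unit vectors above are $o(1)$ with probability $1-o(1)$. Group $g\ne g^*$ then lies at squared distance $2+\|a_g-a_{g^*}\|^2+o(1)$ from $q$. At most two groups share a value of $\|a_g-a_{g^*}\|$. As $G$ is fixed, $\gamma\to1$ and $R_{j_0+1}^2\to2$, these groups qualify as extra points. So Lemma 12 applies.

The dataset has at most $(1+\delta)GN\le e^A\le n$ points. After scaling by $O(d'N)$, its pairwise distances are at least $1$ with probability $1-o(1)$, and its norms are at most $de^A\le\Delta$.

**The information in the index.** Fix the seed. Let $U$ be the index string, taken to be all zeros if the dataset is not admissible. Both $U$ and $Q$ are individually independent of $(g^*,i^*)$. Hence
$$\mathrm I(i^*;U,g^*,Q)=\mathrm I(i^*;Q\mid U,g^*)\le\mathrm I(i^*,U;Q\mid g^*)=\mathrm I(U;Q\mid g^*,i^*).$$
Let $t_{g,i}=\mathrm I(U;X_{g,i})$. The $X_{g,i}$ are independent, so the $t_{g,i}$ sum to at most the entropy of $U$. Their average is thus at most $(1+\delta)b\ln2$.

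We use the conditional entropy power inequality (Bergmans, 1974). For $Y$ Gaussian and independent of $(X,U)$, it states that
$$e^{2h(X+Y\mid U)/d_0}\ge e^{2h(X\mid U)/d_0}+e^{2h(Y)/d_0}.$$
Applying it to the two summands of $Q$ gives
$$
\begin{aligned}
\mathrm I(U;Q\mid g^*=g,\,i^*=i)&\le-\frac{d_0}2\ln\Big(1-\rho^2\big(1-e^{-2t_{g,i}/d_0}\big)\Big)\\
&\le\frac{\rho^2d}{2(1-\rho^2)}\big(1-e^{-2t_{g,i}/d}\big).
\end{aligned}
$$
The last expression is concave and increasing in $t_{g,i}$, and vanishes at $0$. Its average is therefore at most
$$\frac{(1+\delta)\rho^2\kappa d}{2(1-\rho^2)}=(1+\delta+o(1))\frac A2.$$

The first $C$ labels include the planted point with probability $1-o(1)$. Lemma 11, applied to those in group $g^*$, gives $\ln C\ge\Lambda-(6\delta+o(1))A$. Since $A=O(\Lambda)$ and $\delta$ was arbitrary, the theorem follows. ∎
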